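# A Regularization–Sharpness Tradeoff for Linear Interpolators of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpolating information criterion (IIC) scores an overparameterized model by its Bayes free energy, optimized over the temperature of the prior. For linear models with $\ell^p$ penalties, Hu and Hodgkinson decomposed a first-order approximation of this score into a regularization term and a sharpness term. Their results cover $p=1$, and $p\ge2$ when the model size satisfies $d\le np/(p-2)$, and carry no error bound. We prove such a decomposition for the exact optimized free energy. It holds for every $p\in[1,\infty]$, every $d\ge n$ and every full-rank design, and extends to all even log-concave i.i.d. priors. The error is always bounded by an absolute constant, and it tends to zero with the leverage of the features at a rate that we show is optimal in the worst case. For balanced designs the error is $O(\sqrt{n/d})$. We also determine how much the choice of $p$ can change the criterion.

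## 1. Introduction

*Model selection* traditionally balances fit against the number of parameters. When every candidate fits the training data exactly, this balance no longer separates good models from bad ones. The marginal likelihood remains meaningful, and Hodgkinson et al. [9] used it to define the interpolating information criterion.

Hu and Hodgkinson [10] studied the IIC for linear regression with the prior $\pi(\theta)\propto\exp(-\|\theta\|_p^p/\tau)$ and interpreted it as a *regularization–sharpness tradeoff*. They expand the free energy as $\tau\to0^+$ and then minimize the leading term over $\tau$. For $p>2$ and $d>np/(p-2)$ this minimum does not exist, and they leave that regime open. The range $1<p<2$ and the case $p=\infty$ are not treated.

There is a further difficulty. The minimizing temperature is positive, so the expansion need not be accurate there. Section 5 shows that its error can be arbitrarily large. We therefore work with the free energy itself.

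**Contribution.** Our main result is the following.

> For every even log-concave i.i.d. prior and every model size, the exact criterion is, up to an error $C\varepsilon(X)$, the sum of
> - **Regularization:** $\log\min_{X\theta=Y}R_n(\theta)^2$, for an explicit norm $R_n$ determined by the prior and the sample size;
> - **Sharpness:** $\frac1n\log\det(XX^\top)-\log n$, which is the same for all priors.
>
> Here $C$ is an absolute constant, and $\varepsilon(X)\le1$ is at most the square root of the largest feature leverage.

We also obtain:

- a family of designs on which the error bound is attained;
- a description of $R_n$ in terms of the $\ell^2$ and $\ell^p$ norms, uniform over $p\in[1,\infty]$;
- a sharp bound on the effect of $p$, which for balanced designs vanishes once $d\gg n^2$;
- a correction to the first-order formula of [10] for $p>2$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 compares them with the first-order criterion. Proofs are in the appendices.

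## 2. Background and Related Work

**Interpolating information criteria.** The IIC rests on *Bayesian duality* [9], which identifies the zero-noise marginal likelihood with a density on the space of responses. For a linear model with a Gaussian prior this density is explicit. The closest work for other priors is [10]; see Table 1.

| Result | Regularizer | Model size | Error from the exact criterion |
|---|---|---|---|
| [9], linear case | $\ell^2$ | any | zero |
| [10, Theorem 4.5] | $\ell^p$, $2<p<\infty$ | $d\le np/(p-2)$ | can be unbounded |
| [10, Theorem 4.6] | $\ell^1$, unique minimizer | any | can be unbounded |
| Theorem 4.2 | even, convex, separable | any | at most $C\varepsilon(X)$ |

*Table 1. Regularization–sharpness decompositions for linear interpolators.*

**Generalization and free energies.** Bartlett et al. [2] characterized benign overfitting for minimum $\ell^2$-norm interpolation, and Barzilai and Shamir [5] study other norms. These results concern prediction risk. Mean-field and TAP approximations to the marginal likelihood in noisy regression are studied in [14, 15], under assumptions on the design.

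**Volumes of sections.** The zero-noise marginal likelihood is an integral over an affine subspace. Barvinok and Hartigan [3] estimate volumes of polytopes by exponential tilting and a local central limit theorem, typically when the codimension is at most of the order of the square root of the dimension. Barvinok and Rudelson [4] remove this restriction at the price of a factor exponential in the codimension. On the scale of the IIC, such a factor is a bounded error that does not vanish. Comparisons between level sets of a log-concave density and of its Cramér transform, as in [7], operate at the same precision.

We borrow the tilting from these works, and our upper bound on the density follows Ball's Fourier and Brascamp–Lieb method [1], as does [4]. To make the error vanish we need a matching lower bound. It uses a change of variables related to the conditional Monte Carlo method of Lindqvist and Taraldsen [12]. The shape of the level sets of the Cramér transform for $\ell^p$ priors is due to Latała and Wojtaszczyk [11].

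## 3. Notation and Preliminaries

The letters $C,c$ denote positive absolute constants, and constants in $O(\cdot)$ and $\asymp$ are also absolute.

### 3.1 Linear Regression

Throughout, $X\in\mathbb R^{n\times d}$ has rank $n$ and columns $X_1,\dots,X_d$, and $Y\in\mathbb R^n\setminus\{0\}$. The set of interpolators is $\mathcal M=\{\theta:X\theta=Y\}$.

Call a density on $\mathbb R$ *standard* if it is log-concave with mean zero and variance one. We use the version that is positive on an open interval and zero elsewhere. Fix an even standard density $\varphi$, and consider the priors
$$\pi_s(\theta)=s^{-d}\prod_{j=1}^d\varphi(\theta_j/s),\qquad s>0.$$
The $\ell^p$ prior has $\varphi(x)\propto e^{-|x/c_p|^p}$ and $\tau=(c_ps)^p$, where $c_p^2=\Gamma(1/p)/\Gamma(3/p)\asymp1$. For $p=\infty$, $\varphi$ is uniform on $(-\sqrt3,\sqrt3)$. Write
$$\Lambda(a)=\log\int e^{ax}\varphi(x)\,dx,\qquad \Lambda^*(x)=\sup_a\{ax-\Lambda(a)\}.$$

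### 3.2 Marginal Likelihood

The dual prior of [9] is the density of $X\theta$ under $\pi_s$:
$$\pi_s^*(Y)=\det(XX^\top)^{-1/2}\int_{\mathcal M}\pi_s\,d\mathcal H^{d-n}.\tag{1}$$
We always take this version of the density of a linear image. By Prékopa's theorem it is log-concave, hence continuous on the open set where it is positive. As the noise variance tends to zero, the marginal likelihood converges to $\pi_s^*(Y)$ at every continuity point. For $p<\infty$ this is every point.

### 3.3 Feature Leverage

The leverage of feature $j$ is $h_j=X_j^\top(XX^\top)^{-1}X_j\in[0,1]$, and $\sum_jh_j=n$. Put
$$h_{\max}=\max_jh_j,\qquad \chi=\frac1n\sum_jh_j^2,\qquad \varepsilon(X)=\min\{h_{\max}^{1/2},\chi^{1/5}\}.$$
Since $\chi\le h_{\max}\le1$, we have $\sqrt\chi\le\varepsilon(X)\le1$. We call a design *balanced* if $h_{\max}=O(n/d)$.

The quantity $\chi$ can be small even when a few features dominate, because for every $k$,
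$$\chi\le\frac kn+\frac{\sum_{j>k}\|X_j\|_2^4}{n\,\lambda_{\min}(XX^\top)^2}.$$
The right side is an empirical counterpart of the variance term $k/n+n/R_k$ in [2].

## 4. IIC for Linear Interpolators

**Definition 4.1.** The *exact IIC* is
$$\mathrm{IIC}_{\rm ex}=\frac2n\inf_{s>0}\big(-\log\pi_s^*(Y)\big)-\log(2\pi e).$$
For the $\ell^p$ prior we write $\mathrm{IIC}_{\rm ex}(p)$.

This is the definition in [10] without the first-order approximation, and with the additive constant fixed. The regularizer that governs it is
$$R_n(\theta)=\sqrt{\frac ne}\;\inf_{s>0}\;s\exp\Big(\frac1n\sum_{j=1}^d\Lambda^*(\theta_j/s)\Big).\tag{2}$$

**Theorem 4.2.** *For every even standard $\varphi$ and all $d\ge n\ge1$, the function $R_n$ is a norm with a unique minimizer $\theta^\sharp$ on $\mathcal M$, and*
$$\mathrm{IIC}_{\rm ex}=\underbrace{\log R_n(\theta^\sharp)^2}_{\text{regularization}}+\underbrace{\frac1n\log\det(XX^\top)-\log n}_{\text{sharpness}}+\mathcal E,\qquad|\mathcal E|\le C\varepsilon(X).\tag{3}$$
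*The regularization term is given by an $n$-dimensional log-concave maximization:*
$$R_n(\theta^\sharp)=\sqrt{\frac en}\;\max_{\lambda\cdot Y>0}\;(\lambda\cdot Y)\exp\Big(-\frac1n\sum_j\Lambda(X_j\cdot\lambda)\Big).\tag{4}$$
*Let $s^\sharp$ be the value of $\lambda\cdot Y/n$ at the maximizer. Every optimal scale $\hat s$ in Definition 4.1 satisfies $|\log(\hat s/s^\sharp)|\le C\sqrt{\varepsilon(X)}$. An optimal scale exists whenever $\varphi$ is positive on $\mathbb R$.*

The two terms in (3) compete for every prior. Appending a feature cannot increase the regularization term, since $\Lambda^*(0)=0$. It cannot decrease the sharpness term, since it adds a positive semidefinite matrix to $XX^\top$.

### 4.1 IIC with Ridge Regularization

For $p=2$ we have $R_n=\|\cdot\|_2$ and $\mathcal E=0$, and (3) is the formula of [9]:
$$\mathrm{IIC}_{\rm ex}(2)=\log\|X^+Y\|_2^2+\frac1n\log\det(XX^\top)-\log n.$$
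When the leverages are small enough, every prior gives nearly this value.

**Corollary 4.3.** *If $nh_{\max}\le1/4$, then for every even standard $\varphi$,*
$$|\mathrm{IIC}_{\rm ex}-\mathrm{IIC}_{\rm ex}(2)|\le C\sqrt{nh_{\max}}.$$

### 4.2 IIC with $\ell^p$ Regularization

Define
$$N_p(\theta)=\begin{cases}\displaystyle\min_{\theta=v+w}\big(\|v\|_2+n^{1/2-1/p}\|w\|_p\big),&1\le p\le2,\\[2mm]\max\{\|\theta\|_2,\;n^{1/2-1/p}\|\theta\|_p\},&2\le p\le\infty.\end{cases}$$

**Theorem 4.4.** *Uniformly over $p\in[1,\infty]$ and $d\ge n$, we have $R_n\asymp N_p$. Consequently,*
$$\mathrm{IIC}_{\rm ex}(p)=\log\min_{\theta\in\mathcal M}N_p(\theta)^2+\frac1n\log\det(XX^\top)-\log n+O(1).$$

By Hölder's inequality, $N_p(\theta)$ lies between $n^{1/2-1/p}\|\theta\|_p$ and $d^{1/2-1/p}\|\theta\|_p$. So any minimum $\ell^p$-norm interpolator $\theta^*$ satisfies
$$\mathrm{IIC}_{\rm ex}(p)=2\log\|\theta^*\|_p+\frac1n\log\det(XX^\top)-\frac2p\log n+O\Big(1+\Big|1-\frac2p\Big|\log\frac dn\Big).$$
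In the range $p\ge2$, $d\le np/(p-2)$ considered in [10], we have $(1-2/p)\log(d/n)\le1/e$, so this error is $O(1)$.

**Corollary 4.5.** *The difference $\mathrm{IIC}_{\rm ex}(p)-\mathrm{IIC}_{\rm ex}(2)$ lies within $C$ of the interval with endpoints*
$$0\qquad\text{and}\qquad(1-2/p)\log\max\{1,nh_{\max}\}.$$
*For all $n,k,p$, the second endpoint is attained up to $C$ by $X=I_n\otimes\mathbf 1_k^\top$ and $Y=e_1$.*

Thus for balanced designs with $n\ll d\ll n^2$, the error in (3) vanishes while the effect of $p$ can be unbounded. For $d\gg n^2$, that effect vanishes too.

### 4.3 IIC with Sparse Regularization

For $p=1$, we have $\Lambda(a)=-\log(1-a^2/2)$ on $|a|<\sqrt2$, and (4) becomes
$$R_n(\theta^\sharp)=\sqrt{\frac en}\;\max_{\|X^\top\lambda\|_\infty<\sqrt2}\;(\lambda\cdot Y)\prod_j\Big(1-\tfrac12(X_j\cdot\lambda)^2\Big)^{1/n}.$$
No assumption on the uniqueness or support of the basis pursuit solution is needed. This case also shows that neither exponent in $\varepsilon(X)$ can be increased.

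**Theorem 4.6.** *For $p=1$ there is a sequence of pairs $(X,Y)$ with $h_{\max}\to0$ and*
$$\mathcal E\ge c\max\{h_{\max}^{1/2},\chi^{1/5}\}.$$

## 5. Comparison with the First-Order Criterion

Let $\mathrm{IIC}_{\rm fo}$ denote the criterion of [10], in which the expansion as $\tau\to0^+$ precedes the minimization.

**Proposition 5.1.** *Let $1<p<\infty$, and suppose that $\theta^*$ has no zero coordinate. Put $W=\operatorname{diag}(|\theta_j^*|^{2-p})$ and $\alpha=d/p-(d-n)/2$. If $\alpha>0$, then*
$$\mathrm{IIC}_{\rm fo}=\frac{2\alpha}n\log\|\theta^*\|_p^p+\frac1n\log\det(XWX^\top)+\frac{p-2}n\sum_j\log|\theta_j^*|+K_1,$$
*where*
$$K_1=\frac{d-n}n\log\frac{p(p-1)}{2\pi}+\frac{2d}n\log\big(2\Gamma(1+1/p)\big)+\frac{2\alpha}n\log\frac e\alpha.$$
*If $\alpha<0$, then $\mathrm{IIC}_{\rm fo}=-\infty$.*

Theorem 4.5 of [10] has $XX^\top$ in place of $XWX^\top$. Scaling shows that the weight is needed: replacing $Y$ by $tY$ must add $2\log t$ to the criterion, whereas the unweighted formula gains $p\log t$. The case $\alpha<0$ shows that the restriction on $d$ cannot be removed within the first-order definition.

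**Unbounded error.** Take $n=1$ and $Y=1$, so that $\mathrm{IIC}_{\rm ex}(2)=0$.

- Let $p=3$ and $X=(1,\delta)$. Then $\theta^*=(1,\sqrt\delta)/(1+\delta^{3/2})$. As $\delta\to0^+$, the first-order formula tends to $-\infty$, with or without the weight. The exact criterion is bounded by Corollary 4.5.
- Let $p=1$ and $X=(1,\frac12,\dots,\frac12)$. Theorem 4.6 of [10] gives $\mathrm{IIC}_{\rm fo}=-2(d-1)\log(4/3)+O(1)$. Here $h_{\max}=4/(d+3)$, so Corollary 4.3 gives $\mathrm{IIC}_{\rm ex}(1)\to0$.

**Random features.** Fix $n$, and let the columns of $X$ be i.i.d. with finite, nonsingular second-moment matrix $\mathsf K$. Almost surely $XX^\top/d\to\mathsf K$ and $\max_{j\le d}\|X_j\|_2^2/d\to0$, so $h_{\max}\to0$. For every $p$, Corollary 4.3 gives
$$\mathrm{IIC}_{\rm ex}(p)\longrightarrow\log\frac{Y^\top\mathsf K^{-1}Y}n+\frac1n\log\det\mathsf K.$$
The advantage in marginal likelihood that [10] suggests for the $\ell^1$ prior therefore does not persist as $d\to\infty$ in this model.

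## 6. Conclusion

The regularization–sharpness tradeoff holds for the exact optimized marginal likelihood at every model size. Up to an error controlled by feature leverage, the prior enters only through the norm $R_n$, and the sharpness term is that of ridge regression. In particular, an optimal temperature exists for all $d$ and all $1\le p<\infty$.

**Limitations.** The rate in Theorem 4.2 is optimal over priors and designs jointly, and may be improvable for a fixed $p>1$. When $d/n$ stays bounded, we prove only a bounded error. We do not treat nonconvex penalties or nonlinear models. The results concern the marginal likelihood and do not rank interpolators by test risk.

## References

1. K. Ball. Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376, 1989.
2. P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.
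3. A. Barvinok, J. Hartigan. Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes. arXiv:0903.5223.
4. A. Barvinok, M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322.
5. D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
6. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.
7. A. Giannopoulos, N. Tziotziou. Moments of the Cramér transform of log-concave probability measures. arXiv:2503.19528.
8. R. Horn, C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.
9. L. Hodgkinson, C. van der Heide, R. Salomone, F. Roosta, M. Mahoney. The interpolating information criterion for overparameterized models. arXiv:2307.07785.
10. Q. Hu, L. Hodgkinson. A regularization-sharpness tradeoff for linear interpolators. arXiv:2602.12680.
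11. R. Latała, J. O. Wojtaszczyk. On the infimum convolution inequality. *Studia Math.* 189, 2008.
12. B. Lindqvist, G. Taraldsen. Monte Carlo conditioning on a sufficient statistic. *Biometrika* 92, 2005.
13. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.
14. S. Mukherjee, B. Sen, S. Sen. A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.
15. J. Qiu, S. Sen. The TAP free energy for high-dimensional linear regression. arXiv:2203.07539.

## Appendix A. One-Dimensional Estimates

Let $q$ be a standard density, not necessarily even, positive on the open interval $I$. We use two known facts:

- $q\le1$ and $q(0)\ge1/8$ [13, Lemma 5.5]. Hence $q(\pm16)\le1/16$, and log-concavity gives $q(x)\le Ce^{-c|x|}$.
- $|\int x^3q(x)\,dx|\le2$ [6, Lemma 2].

In this appendix $\Lambda$ is the log-Laplace transform of $q$. Its domain is open, because integrable log-concave functions decay exponentially. By lower semicontinuity, $\Lambda$ diverges at any finite endpoint. Write $m=\Lambda'$ and $\sigma^2=\Lambda''$.

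**Lemma A.1.** *The domain of $\Lambda$ contains $(-1,1)$, and on the domain*
$$|1/\sigma(a)-1|\le|a|,\qquad|\sigma(a)-1|\le|m(a)|,\qquad|\log\sigma(a)|\le\sqrt{a\,m(a)}.\tag{5}$$
*Moreover, with the upper bounds restricted to $|a|<1$,*
$$\frac{a^2}{2(1+|a|)}\le|a|-\log(1+|a|)\le\Lambda(a)\le-|a|-\log(1-|a|)\le\frac{a^2}{2(1-|a|)}.\tag{6}$$

*Proof.* The third-moment bound, applied to the tilted density, gives $|\Lambda'''|\le2\sigma^3$, that is, $|\sigma'|\le\sigma^2=m'$. Integration gives the first two bounds in (5). The third follows from $|(\log\sigma)'|\le\sigma$ and Cauchy–Schwarz. The first bound prevents $\Lambda$ from diverging inside $(-1,1)$. Integrating the resulting bounds on $\sigma^2$ twice gives (6). ∎

For $\omega\in(0,1)$ put $L(\omega)=1-\log\min\{\omega,1-\omega\}$. All powers of $L$ are integrable.

**Lemma A.2.** *Let $x\in I$ be the $\omega$-quantile of $q$, and set*
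$$\eta(x)=\frac1{q(x)}\int_x^\infty tq(t)\,dt,\qquad\eta_2(x)=\frac1{q(x)}\int_x^\infty(t^2-1)q(t)\,dt.$$
*Then $|x|+\eta(x)\le CL(\omega)$ and $|\eta_2(x)|\le CL(\omega)^2$. Where the derivative exists, $|(\log q)'(x)|\,\eta(x)\le CL(\omega)$.*

*Proof.* Since $q$ is standard, $\eta\ge0$ and all the assertions are invariant under reflection. The exponential tails give $|x|\le CL(\omega)$.

Assume $\omega\ge1/2$. The density is a concave function of the quantile level, since its derivative in that variable is $(\log q)'$. Thus $q(x)\ge(1-\omega)/8$. For $i=0,1,2$,
$$\int_x^\infty|t|^iq(t)\,dt\le C\int_\omega^1L^i\le C(1-\omega)L(\omega)^i.$$
This bounds $\eta$ and $\eta_2$.

For the last claim, allow any $\omega$ and reflect so that $v=-(\log q)'(x)\ge0$. The case $v\le1$ is already covered. If $v>1$, then $q(x+t)\le q(x)e^{-vt}$ gives $v\eta(x)\le|x|+1$. ∎

The next lemma modifies the exponential family of $q$ at large tilts so that its quantiles move at bounded speed. Put $K_0(b)=b^2/(2+6|b|)$.

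**Lemma A.3.** *There are densities $(q_b)_{b\in\mathbb R}$, positive exactly on $I$, with distribution functions $\Phi_b$ and quantiles $T(b,\omega)$, such that:*

1. *$q_b(x)\le q(x)e^{bx-K_0(b)}$.*
2. *$\Phi_b(x)$ is locally Lipschitz on $\mathbb R\times I$, and is $C^1$ where $|b|\ne1/2$.*
3. *For each $\omega$, $\lim_{b\to-\infty}T(b,\omega)<0<\lim_{b\to\infty}T(b,\omega)$.*
4. *The derivative $r=\partial_bT$ satisfies $\int_0^1r(0,\omega)\,d\omega=1$ and, for $|b|\ne1/2$,*
$$0<r(b,\omega)\le r(0,\omega)+CL(\omega)^2\min\{|b|,1\}.$$

*Proof.* **Small tilts.** For $|b|\le1/2$, let $q_b(x)=q(x)e^{bx-\Lambda(b)}$. Property 1 follows from (6), and (5) gives $2/3\le\sigma(b)\le2$. Differentiating $\Phi_b(T)=\omega$ yields
$$r=\frac1{q_b(T)}\int_T^\infty(x-m)q_b(x)\,dx>0.$$
By Fubini's theorem, $\int r(0,\omega)\,d\omega=\int\eta q=\int x^2q=1$. The function $r$ is locally Lipschitz in $b$, and for almost every $b$,
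$$\partial_br=\frac1{q_b(T)}\int_T^\infty\big((x-m)^2-\sigma^2\big)q_b(x)\,dx-2(T-m)r-(\log q_b)'(T)\,r^2.$$
Lemma A.2, applied to the standardization of $q_b$, gives $|\partial_br|\le CL(\omega)^2$. This proves property 4 in this range.

**Large tilts.** We treat $b>1/2$; the case $b<-1/2$ follows by reflection. Let $z\sim q_{1/2}$. By (5), $1/3\le\mathbb Ez\le1$ and $\mathbb Ez^2\le5$. Choose $x_+>0$ with $\mathbb E(z-x_+)_+=1/6$. Cauchy–Schwarz gives $\mathbb P(z>x_+)\ge1/180$.

Let $\zeta(x)=\min\{x,x_+\}$, so that $\mathbb E\zeta(z)\ge1/6$. Define
$$q_b(x)=q(x)\exp\big(x/2+(b-\tfrac12)\zeta(x)-K(b)\big),$$
where $K(b)$ normalizes the density. Jensen's inequality and $\Lambda(1/2)\ge1/12$ give
$$K(b)\ge\Lambda(1/2)+(b-\tfrac12)/6\ge b/6\ge K_0(b).$$
Since $\zeta(x)\le x$, property 1 follows.

The density $q_b$ is log-concave and proportional to $q_{1/2}(x)e^{-(b-1/2)(x_+-x)_+}$. Hence $q_b\le180\,q_{1/2}$, and its variance is at most $C$. Its mass on $(-\infty,x_+)$ tends to zero as $b\to\infty$, which gives property 3. Finally,
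$$0<r=\frac{\operatorname{Cov}_{q_b}(\zeta(x),\mathbf 1_{x>T})}{q_b(T)}\le\frac{\operatorname{Cov}_{q_b}(x,\mathbf 1_{x>T})}{q_b(T)}\le CL(\omega).$$
Here we used that $\zeta$ is nondecreasing and nonconstant on $I$, that $x-\zeta(x)$ is nondecreasing, and Lemma A.2. Property 2 follows in both ranges by differentiating under the integral. ∎

## Appendix B. The Density of a Tilted Sum

Let $u_1,\dots,u_d\in\mathbb R^n$ satisfy $\sum_ju_ju_j^\top=I_n$. Put $h_j=\|u_j\|_2^2$ and $\chi=\frac1n\sum_jh_j^2$. Let $z_j$ be independent with standard densities $q_j$, let $\sigma_j>0$, and let $F$ be the density of $\sum_j\sigma_jz_ju_j$.

**Proposition B.1.** *With $\Delta=\sum_{j:\sigma_j>2}\log(1+h_j\sigma_j^2)$,*
$$\log\sup F\le-\frac n2\log2\pi-\sum_jh_j\log\sigma_j+C\sum_jh_j^{3/2},\tag{7}$$
$$\log F(0)\ge-\frac n2\log2\pi-C\Big(n\sqrt\chi+\sum_jh_j|\log\sigma_j|+\Delta\Big).\tag{8}$$

Zero vectors $u_j$ play no role, and we discard them. By Cauchy–Schwarz, $\sum_jh_j^{3/2}\le n\sqrt\chi$.

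Both bounds use the Brascamp–Lieb inequality in Ball's form [1]: for measurable $G_j\ge0$,
$$\int_{\mathbb R^n}\prod_jG_j(u_j\cdot\lambda)\,d\lambda\le\prod_j\Big(\int_{\mathbb R}G_j(\sqrt{h_j}\,x)^{1/h_j}dx\Big)^{h_j}.\tag{9}$$
Also, $K_0(\sqrt h\,x)/h\le w$ implies $|x|\le\sqrt{2w}+6\sqrt h\,w$. Integrating over level sets gives, for $0\le t\le1/2$ and $0<h\le1$,
$$\int_{\mathbb R}e^{-(1-t)K_0(\sqrt h\,x)/h}dx\le\sqrt{\frac{2\pi}{1-t}}+\frac{12\sqrt h}{1-t}\le\sqrt{2\pi}\,e^{C(t+\sqrt h)}.\tag{10}$$

### B.1 Proof of the Upper Bound

Let $q$ be standard with characteristic function $\hat q$, and let $z,z'\sim q$ be independent. Then
$$|\hat q(x)|^2=\mathbb E\cos(x(z-z'))\le1-x^2+Cx^4.$$
So $|\hat q(x)|\le e^{-K_0(x)}$ for $|x|\le x_0$, where $x_0>0$ is absolute.

Unimodality gives $|\hat q(x)|\le2/|x|$. Iterating the inequality $1-|\hat q(2x)|^2\le4(1-|\hat q(x)|^2)$ a bounded number of times then gives $|\hat q(x)|\le e^{-c}$ for $|x|\ge x_0$. By Plancherel's theorem, $\int|\hat q|^2\le2\pi$. Hence for $h\le1/2$, using (10),
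$$\int|\hat q(\sqrt h\,x)|^{1/h}dx\le\sqrt{2\pi}+12\sqrt h+2\pi h^{-1/2}e^{-c(1/h-2)}\le\sqrt{2\pi}\,e^{C\sqrt h}.$$

For indices with $h_j>1/2$, replace $q_j$ by its majorant $Ce^{-c|x|}$. This can only increase $F$. The majorant has Fourier transform at most $C/(1+x^2)$, so the final bound in the last display holds for these indices too. Fourier inversion and (9) give
$$\sup F\le(2\pi)^{-n}\prod_j\big(\sigma_j^{-1}\sqrt{2\pi}\,e^{C\sqrt{h_j}}\big)^{h_j},$$
which is (7). ∎

### B.2 Proof of the Lower Bound

**Step 1: a change of variables.** Let $A$ be the matrix with columns $v_j=\sigma_ju_j$, and apply Lemma A.3 to each $q_j$. For $\omega\in(0,1)^d$, the function
$$\lambda\longmapsto\sum_j\int_0^{v_j\cdot\lambda}T_j(b,\omega_j)\,db$$
is $C^1$, strictly convex and coercive, by properties 2–4. Its minimizer $\lambda(\omega)$ is the unique solution of $\sum_jv_jT_j(v_j\cdot\lambda,\omega_j)=0$. Writing $b_j=v_j\cdot\lambda$, it follows that
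$$(\lambda,z)\longmapsto\omega=\big(\Phi_{j,b_j}(z_j)\big)_{j\le d}$$
is a locally Lipschitz bijection from $\mathbb R^n\times(\ker A\cap\prod_jI_j)$ onto $(0,1)^d$.

The hyperplanes $b_j=\pm1/2$ have null image. Away from them, with $r_j=r_j(b_j,\omega_j)$, the differential is
$$d\omega_j=q_{j,b_j}(z_j)\,(dz_j-r_j\,v_j\cdot d\lambda).$$
Decomposing $\mathbb R^d$ into $\ker A$ and its orthogonal complement shows that the absolute Jacobian is
$$\frac{J}{\sqrt{\det(AA^\top)}}\prod_jq_{j,b_j}(z_j),\qquad J=\det\Big(\sum_jr_j\sigma_j^2u_ju_j^\top\Big).$$

Put $\mathcal K(\lambda)=\sum_jK_0(b_j)$ and $t=\sqrt\chi/2$. For $z\in\ker A$ we have $\sum_jb_jz_j=0$, so property 1 gives $\prod_jq_{j,b_j}(z_j)\le e^{-\mathcal K(\lambda)}\prod_jq_j(z_j)$. Taking $\omega$ uniform on $(0,1)^d$ and using the formula (1) for $F(0)$, we obtain
$$\mathbb E\Big[\frac{e^{t\mathcal K(\lambda(\omega))}}J\Big]\le F(0)\int_{\mathbb R^n}e^{-(1-t)\mathcal K(\lambda)}d\lambda.\tag{11}$$
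By (9) and (10),
$$\log\int e^{-(1-t)\mathcal K}\le\frac n2\log2\pi-\sum_jh_j\log\sigma_j+Cn\sqrt\chi.\tag{12}$$

**Step 2: the Jacobian.** Set
$$w_j=\max\{1,\sigma_j^2\},\qquad M=\sum_jw_ju_ju_j^\top\succeq I_n,\qquad g_j=w_ju_j^\top M^{-1}u_j.$$
Then $\sum_jg_j=n$ and $g_j\le\min\{1,w_jh_j\}$. Monotonicity and concavity of $\log\det$, followed by property 4, give
$$\begin{aligned}\log J&\le\log\det M+\sum_jg_j(r_j-1)\\&\le\log\det M+\sum_jg_j\big(r_j(0,\omega_j)-1\big)+C\sum_jg_jL(\omega_j)^2\min\{|b_j|,1\}.\end{aligned}$$
The first sum in the last line has mean zero. For the second sum there are two cases.

- If $\sigma_j\le2$, then $g_j\le4h_j$. Since $\min\{b^2,1\}\le8K_0(b)$, the $j$th term, including its constant, is at most $tK_0(b_j)+Ch_j^2L(\omega_j)^4/t$.
- If $\sigma_j>2$, then $g_j\le2\log(1+h_j\sigma_j^2)$, and the term is at most $CL(\omega_j)^2\log(1+h_j\sigma_j^2)$.

Thus $\log J-t\mathcal K\le\Xi$ for an integrable random variable $\Xi$ with
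$$\mathbb E\,\Xi\le\log\det M+C(n\sqrt\chi+\Delta).$$
To bound $\det M$, add the matrices $(w_j-1)u_ju_j^\top$ to $I_n$ one at a time. The matrix determinant lemma gives
$$\log\det M\le\sum_j\log\big(1+(w_j-1)h_j\big)\le\Delta+C\sum_jh_j|\log\sigma_j|.$$
By Jensen's inequality, the left side of (11) is at least $e^{-\mathbb E\Xi}$. Combining this with (12) proves (8). ∎

## Appendix C. Proofs of the Results in the Main Text

Let $U=(XX^\top)^{-1/2}X$, with columns $u_j$, and let $y=(XX^\top)^{-1/2}Y$. Then $UU^\top=I_n$, $\|u_j\|_2^2=h_j$ and $\|y\|_2=\|X^+Y\|_2$.

### C.1 Proof of Theorem 4.2

**The norm.** The function minimized in (2) is the perspective of a convex function, so it is jointly convex in $(\theta,s)$. Hence $R_n$ is convex. It is also even and positively homogeneous. Conjugating (6) gives
$$\Lambda^*(x)\ge\frac{x^2}{2(1+|x|)}\ \text{ for all }x,\qquad\Lambda^*(x)\le x^2\ \text{ for }|x|\le\tfrac12.\tag{13}$$
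So $0<R_n(\theta)<\infty$ for $\theta\ne0$, and $R_n$ is a norm.

**The dual problem.** The function
$$G(\lambda)=\log(\lambda\cdot y)-\frac1n\sum_j\Lambda(u_j\cdot\lambda)$$
is strictly concave on its open domain. It tends to $-\infty$ at the boundary and, by (6), at infinity. Let $\lambda^\sharp$ be its maximizer, and put
$$a_j=u_j\cdot\lambda^\sharp,\quad m_j=\Lambda'(a_j),\quad\sigma_j^2=\Lambda''(a_j),\quad B=\sum_j\Lambda(a_j),\quad s^\sharp=\lambda^\sharp\cdot y/n.$$
The equation $\nabla G(\lambda^\sharp)=0$, and its inner product with $\lambda^\sharp$, give
$$y=s^\sharp Um,\qquad\sum_ja_jm_j=n.\tag{14}$$

For $\theta\in\mathcal M$ and $s>0$, the Fenchel–Young inequality yields
$$s\exp\Big(\frac1n\sum_j\Lambda^*(\theta_j/s)\Big)\ge se^{s^\sharp/s-B/n}\ge s^\sharp e^{1-B/n}.$$
Equality holds for $s=s^\sharp$ and $\theta^\sharp=s^\sharp m\in\mathcal M$. For any minimizer $\theta$, a minimizing sequence of scales must converge to $s^\sharp$. Lower semicontinuity of $\Lambda^*$ then forces equality in each Fenchel–Young inequality at $s^\sharp$, so $\theta=\theta^\sharp$. Thus the minimizer is unique, and
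$$R_n(\theta^\sharp)=\sqrt{ne}\,s^\sharp e^{-B/n}=\sqrt{e/n}\,e^{G(\lambda^\sharp)}.\tag{15}$$
A linear change of the variable $\lambda$ gives (4).

**Reduction to one tilt.** Let $\xi_j$ be independent with densities $\varphi(x)e^{a_jx-\Lambda(a_j)}$, and let $F$ be the density of $U(\xi-m)$. This is the setting of Appendix B. Undoing the tilt and using (14),
$$\sqrt{\det(XX^\top)}\;\pi_s^*(Y)=s^{-n}e^{B-ns^\sharp/s}\,F(y/s-y/s^\sharp).\tag{16}$$
The factor in front of $F$ is largest at $s=s^\sharp$, where the argument of $F$ is zero. So the supremum of (16) over $s$ equals $(s^\sharp e^{1-B/n})^{-n}\tilde F$ for some $\tilde F\in[F(0),\sup F]$. By (15),
$$\mathcal E=-\frac2n\log\tilde F-\log2\pi.\tag{17}$$

**The error.** By (5), (14) and Cauchy–Schwarz,
$$\sum_jh_j|\log\sigma_j|\le\sum_jh_j\sqrt{a_jm_j}\le n\sqrt\chi.$$
If $\sigma_j>2$, then (5) gives $|a_j|\ge1/2$ and $|m_j|\ge\sigma_j/2$. Each $a_jm_j$ is nonnegative, so $\sum_{\sigma_j>2}\sigma_j\le4n$. The inequality $\log(1+x)\le\sqrt x$ now gives $\Delta\le4n\sqrt{h_{\max}}$. The inequality $\log(1+x)\le\frac52x^{2/5}$ and Hölder's inequality give
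$$\Delta\le\frac52\Big(\sum_jh_j^2\Big)^{1/5}\Big(\sum_{\sigma_j>2}\sigma_j\Big)^{4/5}\le Cn\chi^{1/5}.$$
By Proposition B.1, both $\log F(0)$ and $\log\sup F$ equal $-\frac n2\log2\pi+O(n\varepsilon(X))$. With (17), this proves (3).

**The optimal scale.** Suppose $\pi_s^*(Y)\ge\pi_{s^\sharp}^*(Y)$, and put $x=\log(s/s^\sharp)$. By (16),
$$x+e^{-x}-1\le\frac1n\log\frac{\sup F}{F(0)}\le C\varepsilon(X).$$
Since $\varepsilon(X)\le1$, this gives $|x|\le C\sqrt{\varepsilon(X)}$. If $\varphi>0$ on $\mathbb R$, then $\pi_s^*(Y)$ is continuous in $s$, and its supremum is attained in this compact range. ∎

### C.2 Proof of Corollary 4.3

Put $\delta=\sqrt{nh_{\max}}\le1/2$. If $\|\lambda\|_2=t\sqrt n$, then $|u_j\cdot\lambda|\le\delta t$ and $\sum_j(u_j\cdot\lambda)^2=nt^2$.

Choosing $\lambda=\sqrt n\,y/\|y\|_2$ and using (6) and (15) gives $R_n(\theta^\sharp)\ge e^{-\delta}\|y\|_2$.

For general $\lambda$, (6) gives $\frac1n\sum_j\Lambda(u_j\cdot\lambda)\ge w$, where $w=t^2/(2+2\delta t)$. Since $t\le\sqrt{2w}+2\delta w$,
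$$R_n(\theta^\sharp)\le\sqrt e\,\|y\|_2\sup_{w\ge0}(\sqrt{2w}+2\delta w)e^{-w}\le(1+2\delta)\|y\|_2.$$
As $\varepsilon(X)\le\delta$, the claim follows from (3). ∎

### C.3 Proof of Theorem 4.4

The comparison of level sets below is that of [11, Section 5]. We include a proof that also covers $p=\infty$.

Let $H_p(x)=x^2$ for $|x|\le1$ and $H_p(x)=|x|^p$ otherwise, with the latter read as $+\infty$ when $p=\infty$. We claim that
$$H_p(x/C)\le\Lambda^*(x)\le H_p(Cx).\tag{18}$$
For $p=\infty$, this follows from (13) and the fact that $\Lambda^*=\infty$ outside $[-\sqrt3,\sqrt3]$.

Let $p<\infty$. Since $\int e^{|x/c_p|^p/2}\varphi(x)\,dx=2^{1/p}$, we have $\Lambda(a)\le\sup_x(ax-\frac12|x/c_p|^p)+\log2$. Conjugating,
$$\Lambda^*(x)\ge\tfrac12|x/c_p|^p-\log2\ge|x/(4c_p)|^p\qquad\text{for }|x|\ge4c_p.$$
For $x\ge1/2$, integration over $[0,2x]$ gives $e^{\Lambda(a)}\ge2x\varphi(2x)e^{ax}$. Hence $\Lambda^*(x)\le|2x/c_p|^p+C$, which is at most $|Cx|^p$ after enlarging $C$. Together with (13), these bounds prove (18).

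Define $\|\theta\|_\circ=\inf\{s>0:\sum_j\Lambda^*(\theta_j/s)\le n\}$. For $s<\|\theta\|_\circ$, convexity gives $\sum_j\Lambda^*(\theta_j/s)\ge n\|\theta\|_\circ/s$. The infimum in (2) therefore lies between $\|\theta\|_\circ$ and $e\|\theta\|_\circ$, and $R_n\asymp\sqrt n\,\|\cdot\|_\circ$. By (18), it remains to check that
$$\{N_p\le\sqrt n/4\}\subseteq\Big\{\theta:\sum_jH_p(\theta_j)\le n\Big\}\subseteq\{N_p\le2\sqrt n\}.$$
For $2\le p<\infty$ this follows from $H_p(x)=\max\{x^2,|x|^p\}$, and for $p=\infty$ it is immediate. For $p\le2$, the first inclusion follows from $H_p(v+w)\le4v^2+|2w|^p$. The second follows by splitting the coordinates according to whether $|\theta_j|\le1$. ∎

### C.4 Proof of Corollary 4.5

Let $\bar\theta=X^+Y=U^\top y$. Since $\|\bar\theta\|_\infty\le\sqrt{h_{\max}}\|\bar\theta\|_2$, we have
$$\|\bar\theta\|_r\le h_{\max}^{1/2-1/r}\|\bar\theta\|_2\qquad\text{for }r\ge2.$$
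Put $D=\max\{1,nh_{\max}\}$. For $p\ge2$, it follows that
$$\|\bar\theta\|_2\le\min_{\mathcal M}N_p\le N_p(\bar\theta)\le D^{1/2-1/p}\|\bar\theta\|_2.$$
For $p\le2$ and any interpolator $v+w$, Hölder's inequality gives
$$\|\bar\theta\|_2^2=\bar\theta\cdot(v+w)\le\|\bar\theta\|_2\big(\|v\|_2+h_{\max}^{1/p-1/2}\|w\|_p\big).$$
Hence $D^{1/2-1/p}\|\bar\theta\|_2\le\min_{\mathcal M}N_p\le\|\bar\theta\|_2$. Theorem 4.4 gives the first claim.

For the block design, $h_{\max}=1/k$, and $\bar\theta$ equals $1/k$ on the first block and zero elsewhere. It minimizes every $\ell^p$ norm on $\mathcal M$, and $\|\bar\theta\|_p=h_{\max}^{1/2-1/p}\|\bar\theta\|_2$. So $\min_{\mathcal M}N_p=D^{1/2-1/p}\|\bar\theta\|_2$ in both ranges of $p$. ∎

### C.5 Proof of Theorem 4.6

**The design.** Fix a large integer $\kappa\ge9$. For $k\ge1$, put $\nu=\kappa k$ and $n=\nu^2$. Let $e_0,\dots,e_{n-1}$ be the standard basis and take $Y=e_0$. The columns of $X$ are:

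- the $2k$ *special* columns $(2e_0\pm e_i)/\nu$, for $1\le i\le k$;
- for each $0\le i<n$, a set of $\nu^6$ *filler* columns equal to $\sqrt{\beta_i}\,e_i/\nu^3$.

Here $\beta_0=1-8k/\nu^2$, $\beta_i=1-2/\nu^2$ for $1\le i\le k$, and $\beta_i=1$ otherwise. Then $XX^\top=I_n$, $h_{\max}=5/\nu^2$ and $\chi\le51/\nu^5$. In particular, $\max\{h_{\max}^{1/2},\chi^{1/5}\}\le3/\nu$.

**The tilt.** For the Laplace prior,
$$m(a)=\frac a{1-a^2/2},\qquad\sigma^2(a)=\frac{1+a^2/2}{(1-a^2/2)^2}\ge\max\{1,m(a)^2\}.$$
The function $G$ is invariant under a sign change of any coordinate $i\ge1$, so $\lambda^\sharp=\mu e_0$ with $\mu>0$. Every special column has tilt $a=2\mu/\nu<\sqrt2$, and so $\mu^2<n/2$.

Each filler column has $a_j^2\le1/2$, hence $\sigma_j^2\le3$ and $a_jm_j\le\frac43a_j^2$. The fillers therefore contribute at most $\frac43\mu^2\le2n/3$ to the sum in (14). Thus $2k\,a\,m(a)\ge n/3$, which gives $\sigma^2(a)\ge\kappa^2\nu^2/72$.

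**The density.** The matrix $\Sigma=\sum_j\sigma_j^2u_ju_j^\top\succeq I_n$ is diagonal, and its entries with $1\le i\le k$ are at least $\kappa^2/36$. Apply (7) with unit variances to the vectors $\Sigma^{-1/2}\sigma_ju_j$. Their squared lengths $g_j$ sum to $n$, are at most $1$, and are at most $3/\nu^6$ for the fillers. So $\sum_jg_j^{3/2}\le2k+1\le3k$. Changing variables back,
$$\log\sup F\le-\frac n2\log2\pi-\frac12\log\det\Sigma+Ck\le-\frac n2\log2\pi-k\log(\kappa/6)+Ck.$$
Choose $\kappa$ with $\log(\kappa/6)\ge C+1$. Then (17) gives $\mathcal E\ge2k/n=2/(\kappa\nu)$. Letting $k\to\infty$ completes the proof. ∎

### C.6 Proof of Proposition 5.1

Let the columns of $Q$ be an orthonormal basis of $\ker X$. The convex function $w\mapsto\|\theta^*+Qw\|_p^p$ is smooth near its minimizer $w=0$, with Hessian $p(p-1)Q^\top W^{-1}Q$. Jacobi's identity for complementary minors [8, §0.8], in the orthonormal basis $[U^\top\;Q]$, gives
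$$\det(Q^\top W^{-1}Q)=\frac{\det(UWU^\top)}{\det W}=\frac{\det(XWX^\top)}{\det W\,\det(XX^\top)}.$$
Laplace's method applied to (1) then gives, as $\tau\to0^+$,
$$\pi^*(Y)\sim\Big(\frac{2\pi}{p(p-1)}\Big)^{(d-n)/2}\frac{\tau^{-\alpha}e^{-\|\theta^*\|_p^p/\tau}}{(2\Gamma(1+1/p))^d}\sqrt{\frac{\det W}{\det(XWX^\top)}}.$$
If $\alpha>0$, the right side is largest at $\tau=\|\theta^*\|_p^p/\alpha$, and substitution gives the stated formula. If $\alpha<0$, the right side is unbounded as $\tau\to\infty$. ∎
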